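# Optimal SMT Encodings of Non-Recursive SemGuS Semantics over the Integers

Claude

*Autonomous unpublished manuscript*

In Semantics-Guided Synthesis (SemGuS), a user defines the meaning of programs by Constrained Horn Clauses. When the clauses are non-recursive on a program, the verifier of Murphy, Johnson, Reps, and D'Antoni inlines them into an SMT formula. The size $N$ of that formula can be exponential in the size $n$ of the program's clauses. *How much smaller can a formula for the same relation be if it may use a few quantifier alternations?*

We answer this question for linear integer arithmetic. For each fixed number $a$ of quantifier blocks, every non-recursive Horn semantics of bounded arity has encodings of size $O(N^{1/a})+n^{O(1)}$, and a language with two productions requires size $\Omega(N^{1/a})$. Inlining is therefore worst-case optimal among existential encodings, but a single alternation saves a square root, even for nondeterministic semantics. We also characterize which of these semantics have polynomial-size encodings with boundedly many blocks. Three blocks always suffice for them, and two do not always suffice. Finally, we exhibit a fixed non-recursive SemGuS problem whose verification problem is co2NEXP-complete.

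## 1 INTRODUCTION

A SemGuS problem [14] consists of a grammar, Constrained Horn Clauses (CHCs) that give meaning to its programs, and a specification. Murphy et al. [16] verify candidate solutions by translation into one of three logics. Their simplest translation, SMT-FORMULA-OF, applies when the semantics is non-recursive on the candidate. It replaces each semantic relation by its definition until none remains.

The result *defines* the program's semantic relation. Equisatisfiability would not be enough, because a specification may use the relation in both polarities and under quantifiers. Exactness has a price: if a rule mentions a subprogram twice, the formula can double at each level of the syntax tree.

Quantifier alternation can remove the duplication. Iterative squaring [19, 21] defines the $N$-fold composition of a fixed relation with $a$ quantifier blocks in size $O(N^{1/\lceil a/2\rceil})$. However, Murphy et al. identify both large formulas and alternations as obstacles for their solvers [16, §5, §6.3]. This raises the question of the best possible trade-off between the two.

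We determine that trade-off for linear integer arithmetic (LIA), the theory used in their experiments. The optimal exponent is $1/a$, so iterative squaring is not optimal over the integers.

| Quantifier blocks | 1 | 2 | 3 | 4 | $a$ |
|---|---|---|---|---|---|
| Iterative squaring | $N$ | $N$ | $N^{1/2}$ | $N^{1/2}$ | $N^{1/\lceil a/2\rceil}$ |
| Worst-case optimum over LIA | $N$ | $N^{1/2}$ | $N^{1/3}$ | $N^{1/4}$ | $N^{1/a}$ |

A worst-case bound says little about the language that a particular user supplies. We therefore also bound the encoding size of each individual relation in terms of its *height* $\beta$, the number of bits needed for the slopes and moduli that describe it.

*Contributions.* All results concern non-recursive CHC semantics over LIA.

- We show that a formula with $a$ blocks defining a relation of height $\beta$ has size at least $\beta^{1/a}/3$. This gives the lower bound $\Omega(N^{1/a})$ for a fixed language (§4).
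- For fixed $a$ and bounded arity, we construct encodings of size $O(N^{1/a})+n^{O(1)}$ (§5.3).
- For fixed $a\ge3$ and bounded arity, we construct encodings of size $O(\beta^{1/(a-1)})+n^{O(1)}$. Neither exponent of $\beta$ can be improved. Polynomial-size encodings with boundedly many blocks thus exist exactly when the height is polynomial (§5.4).
- We prove co2NEXP-completeness for a fixed SemGuS problem. This limits even translations that inspect the specification (§6).

Earlier work is compared in §7, and all proofs appear in Appendix A.

## 2 OVERVIEW

Three small languages illustrate the results. Throughout this section, $k=2^h$.

### 2.1 Twice: One Block per Level

The language $G_{twice}$ has the grammar $S ::= \texttt{step}\mid\texttt{twice}(S)$ and the rules

$$\frac{y=2x}{Sem(\texttt{step},x,y)}\qquad\qquad\frac{Sem(s,x,z)\quad Sem(s,z,y)}{Sem(\texttt{twice}(s),x,y)}$$

The program $t_h=\texttt{twice}^h(\texttt{step})$ denotes $y=2^kx$. Inlining produces a formula of size $\Theta(k)$.

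Because the step is a total function, alternation is easy to exploit. Suppose $F_j$ defines $q^{j}$ steps. Then $q^{j+1}$ steps are defined by

$$F_{j+1}(u,v)\triangleq\exists u_0\ldots u_q.\ u_0=u\wedge u_q=v\wedge\forall w,w'.\Big(F_j(w,w')\Rightarrow\bigwedge_{i=1}^{q}(w=u_{i-1}\Rightarrow w'=u_i)\Big).\tag{1}$$

Since $F_j$ occurs negatively, its leading existential block merges with $\forall w,w'$. Each level costs one block, so $a$ blocks give size $O(k^{1/a})$. This is optimal, because in a formula of size $s$ each block multiplies the bit length of the slopes by only $O(s)$.

### 2.2 Nondeterminism: Beyond Iterative Squaring

Now change the step to $y=2x\vee y=3x$. Equation (1) becomes wrong, because it requires *every* run from $u_{i-1}$ to end in $u_i$. Iterative squaring puts $F_j$ in a positive position instead, and pays two blocks per level.

Our encoding does not guess intermediate states. The relation of $t_h$ is a union of lines $y=px$ whose slopes have $O(k)$ bits. We guess $p$ and check two facts.

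The first fact is $y=px$. Long multiplication is deterministic, so Equation (1) applies to it.

The second fact is that the line belongs to the relation. This is an NP question about a number with $O(k)$ bits. A single integer can store the accepting computation in its residues modulo small primes, and one universal block can inspect those residues. The second check therefore has size only polynomial in $h$. In §5.3 we show that every non-recursive Horn semantics can be split in this way.

### 2.3 Counters: Polynomial Encodings

Finally, consider programs built from increments, decrements, sign tests, conditionals, sequencing, nondeterministic choice, and $\texttt{twice}$. Inlining is again exponential. However, all constraints are difference constraints, and these are preserved by quantifier elimination. Large slopes and moduli never arise. By §5.4, every such program has a polynomial-size encoding with three blocks.

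## 3 HORN SYSTEMS AND THEIR ENCODINGS

LIA formulas are built with $\wedge,\vee,\neg,\exists,\forall$ from inequalities $\bar c\cdot\bar x\le c_0$ and congruences $\bar c\cdot\bar x\equiv c_0\pmod m$. Variables range over $\mathbb Z$, and Booleans are represented by 0 and 1. The *size* of a formula is its number of symbols. Constants are written in binary, and a variable counts as one symbol.

A formula is $\Sigma_a$ if it is prenex with $a$ alternating, possibly empty, blocks of quantifiers, starting with $\exists$. The class $\Pi_a$ is dual. A positive Boolean combination of $\Sigma_a$ formulas can be made $\Sigma_a$ at linear cost, and we do so silently. Implicit constants may depend on $a$. Logarithms are binary.

*Definition 3.1 (Horn system).* A *Horn system* $H$ is a sequence of definitions $P_i(\bar x_i)\triangleq\varphi_i$. Each $\varphi_i$ is an existential LIA formula that may contain positive occurrences of earlier predicates, applied to variables. The last predicate defines a relation $R(H)\subseteq\mathbb Z^d$, where $d\ge1$. Inlining all calls gives an existential formula $inl(H)$ for $R(H)$. We write $n$ for the size of $H$, and $N$ for the larger of $n$ and the size of $inl(H)$.

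If the definitions have sizes $s_i$, then $N\le\prod_i(1+s_i)$ by induction. Hence $d\le n\le N\le2^n$.

Consider a fixed SemGuS language whose rules are CHCs over LIA. Assume that program terms serve only to name the current program or its immediate subprograms in semantic relations. If the semantics is non-recursive on $t$, reification [16, §5] turns it into a Horn system with $n=O(|t|)$ and $d=O(1)$. The definition produced by SMT-FORMULA-OF is $inl(H)$.

*Definition 3.2 (Encoding).* An *encoding* of $R\subseteq\mathbb Z^d$ is an LIA formula that defines $R$. We write $size_a(R)$ for the least size of a $\Sigma_a$ or $\Pi_a$ encoding.

*Definition 3.3 (Height).* The *height* $\beta(R)$ of an LIA-definable relation is the least integer $\beta\ge1$ such that $R$ has a quantifier-free encoding whose variable coefficients and moduli are at most $2^\beta$ in absolute value. The length and additive constants of that encoding are unrestricted.

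*Example 3.4.* Finite relations have height 1, and so do the relations of §2.3.

## 4 LOWER BOUNDS

The first step is to measure what one quantifier block can do to the height.

**Lemma 4.1 (Projection).** *Let $F(\bar x,\bar y)$ be quantifier-free, with $|\bar y|=q$. Suppose its moduli are at most $\Lambda\ge1$, and let $\mu$ be their least common multiple. Let $\Delta\ge1$ bound the absolute values of all minors of order at most $q+1$ of the coefficient matrix of its inequalities.*

*Then $\exists\bar y.F$ is equivalent to a disjunction of conjunctions of atoms, with inequality coefficients at most $\Delta$ in absolute value and moduli at most $\Lambda\Delta$. In each disjunct, all moduli divide $\mu D$ for a single positive integer $D\le\Delta$.*

**Theorem 4.2 (Height bounds size from below).** *For every LIA-definable relation $R$ and every $a\ge1$, we have $size_a(R)\ge\beta(R)^{1/a}/3$.*

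**Theorem 4.3 (The worst case).** *Let $R_h$ be the relation of the program $t_h$ in $G_{twice}$. Then $N=\Theta(2^h)$, and $size_a(R_h)\ge2^{h/a}/3$ for every $a\ge1$.*

On these programs, SMT-FORMULA-OF is within a constant factor of the best alternation-free encoding. An encoding of size polynomial in $h$ needs $\Omega(h/\log h)$ blocks.

## 5 OPTIMAL ENCODINGS

We develop two tools (§5.1 and §5.2) and then use them in two encodings (§5.3 and §5.4).

### 5.1 Multiplication with Few Blocks

Let $Mul_k(p,\lambda,z)$ hold when $0\le p<2^k$ and $z=p\lambda$. The factor $\lambda$ is unbounded.

**Lemma 5.1 (Multiplication).** *For fixed $a\ge1$, the relations $Mul_k$ and $\{2^k\}$ have $\Sigma_a$ encodings of size $O(k^{1/a})$.*

An *$\exists Mul$ formula* is an existential formula that may also contain positive occurrences of a ternary symbol $Mul$. Substituting the encoding of Lemma 5.1 makes it $\Sigma_a$.

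Such a formula can compute the quotient and remainder of any integer $v$ by a variable $m$ with $1\le m<2^k$. It asserts $Mul(m,q,z)\wedge v=z+r\wedge0\le r<m$. In particular, it can express both $m\mid v$ and $m\nmid v$ for such $m$.

### 5.2 Running NP Computations with One Alternation

We identify the letters of finite alphabets with natural numbers.

**Lemma 5.2 (Tableaux).** *For every language $L\in\mathrm{NP}$ there are a positive integer $c_L$ and a fixed $\exists Mul$ formula $Err_L(\ell,\bar z)$, containing positive occurrences of a further symbol $In$, with the following property.*

*Let $u$ be a word of length $\ell\ge2$. Interpret $In$ as $\{(i,u_i):0\le i<\ell\}$, and interpret $Mul$ as $Mul_k$ with $2^k>\ell^{c_L}$. Then $u\in L$ if and only if $\exists\bar z.\neg Err_L(\ell,\bar z)$.*

To apply the lemma to integers, we describe them by words whose letters are easy to define.

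*Definition 5.3 (Fingerprint).* Let $\bar v\in\mathbb Z^e$, with $e,M\ge1$ and $\theta\ge0$. The word $fp_{M,\theta}(\bar v)$ has one letter for each integer tuple $(\bar c,r,m)$ with $\bar c\in[-M,M]^e$, $0\le r\le2M$, and $1\le m\le2M+1$, in lexicographic order. The letter records

- whether $\bar c\cdot\bar v\equiv r\pmod m$, and
- whether $\bar c\cdot\bar v$ lies below, inside, or above $[-\theta,\theta]$.

The word has length $(2M+1)^{e+2}$. Vectors with equal fingerprints are congruent modulo $\mathrm{lcm}(1,\ldots,M)$.

**Lemma 5.4 (Testing fingerprints).** *Fix $L\in\mathrm{NP}$. From a word $w$ and a dimension $e$, one can build an $\exists Mul$ formula $Err_{L,w}(\bar v,M,\theta,\bar z)$ in time polynomial in $|w|+e$. It has $O(e)$ occurrences of $Mul$ and satisfies*

$$w\cdot fp_{M,\theta}(\bar v)\in L\iff\exists\bar z.\neg Err_{L,w}(\bar v,M,\theta,\bar z)$$

*whenever $M\ge1$, $\theta\ge0$, and $Mul$ is $Mul_k$ with $2^k>(|w|+(2M+1)^{e+2})^{c_L}$.*

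### 5.3 Encoding Every Horn System

The lines of §2.2 generalize to linear sets with at most $d$ periods.

**Lemma 5.5 (Certified linear sets).** *There is an integer constant $c_1\ge7$ with the following property. Let $\varphi$ be an existential formula of size at most $N$ defining $R\subseteq\mathbb Z^d$, where $1\le d\le N$. Put $B=c_1dN$. There is a set $C_\varphi$ of tuples $(\bar b,\bar p_1,\ldots,\bar p_d)$ of integer vectors, with entries in $(-2^B,2^B)$, such that*

$$R=\bigcup_{(\bar b,\bar p_1,\ldots,\bar p_d)\in C_\varphi}\big(\bar b+\mathbb N\bar p_1+\cdots+\mathbb N\bar p_d\big).$$

*Given $\varphi$ and $N$, membership in $C_\varphi$ is decidable in nondeterministic time $N^{O(1)}$. Moreover, $R$ has a quantifier-free encoding whose inequalities have coefficients and additive constants of absolute value $2^{O(N^3)}$.*

Let $\langle H\rangle$ be a self-delimiting description of $H$. With $B$ determined by $H$ as in the lemma, define

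$$L_1=\{\langle H\rangle\cdot fp_{B+1,0}(\bar v): H\text{ a Horn system},\ \bar v\in C_{inl(H)}\}.$$

This language is in NP, because its words are long enough to allow inlining. The following procedure guesses a linear set and tests its fingerprint.

```
1 Procedure BLOCKS-OF(H, a)                      // a ≥ 2
2   B ← c₁·d·N
3   v ← fresh variables (b, p₁, …, p_d)
4   shape ← "the entries of v lie in (−2^B, 2^B), λ ≥ 0,
             and x = b + λ₁p₁ + … + λ_d p_d"     // Mul_B with a blocks
5   err ← Err_{L₁,⟨H⟩}(v, B+1, 0, z)             // least valid k, Mul_k with one block
6   return ∃v, λ, z. shape ∧ ¬err
```

**Theorem 5.6 (BLOCKS-OF attains the optimal exponent).** *Fix $a\ge2$. For every Horn system $H$, BLOCKS-OF$(H,a)$ is a $\Sigma_a$ encoding of $R(H)$ of size $O(d^3N^{1/a})+n^{O(1)}$. It can be computed in time polynomial in this bound.*

For $a=1$, the formula $inl(H)$ already meets the bound. Theorems 4.3 and 5.6 therefore match up to a constant factor on $G_{twice}$, for every fixed $a$.

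### 5.4 Encoding Relations of Small Height

A relation can have small height even when its derivations pass through enormous slopes. To benefit from this, we fingerprint the arguments of the relation themselves. The difficulty is that height places no bound on additive constants. The next lemma derives a usable threshold from the Horn system.

**Lemma 5.7 (Fingerprints determine membership).** *There is an integer constant $c_2\ge7$ with the following property. For a Horn system $H$, put $S=c_2N^4$ and $\theta_H=\mathrm{lcm}(1,\ldots,S)$. Suppose $M\ge\max(2^{\beta(R(H))},4S)$ and $fp_{M,\theta_H}(\bar x)=fp_{M,\theta_H}(\bar x')$. Then $\bar x\in R(H)$ if and only if $\bar x'\in R(H)$.*

**Theorem 5.8 (Height bounds size from above).** *Fix $a\ge3$. For every Horn system $H$, the relation $R=R(H)$ has a $\Sigma_a$ encoding of size $O(d^2\beta(R)^{1/(a-1)})+n^{O(1)}$.*

**Corollary 5.9 (Polynomial encodings).** *For any family of Horn systems, the following are equivalent.*

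1. *For some fixed $a$, we have $size_a(R(H))\le n^{O(1)}$ throughout the family.*
2. *We have $\beta(R(H))\le n^{O(1)}$ throughout the family.*
3. *The relations $R(H)$ have $\Sigma_3$ encodings of size $n^{O(1)}$.*

The language $G_{twice}$ attains the exponent $1/a$ of Theorem 4.2. The next theorem shows that the corollary needs three blocks, and that the exponent $1/(a-1)$ of Theorem 5.8 is also best possible.

**Theorem 5.10 (The extra block is necessary).** *Let $k=2^h$ with $h\ge1$. There are binary relations $R'_h$ and $R''_h$, defined by Horn systems of size $O(h)$, such that:*

1. *$\beta(R'_h)=1$ and $size_2(R'_h)=\Omega(k^{1/4})$;*
2. *$\beta(R''_h)\le k\log k$ and $size_a(R''_h)=\Omega(k^{1/(a-1)})$ for each fixed $a\ge3$.*

## 6 CLOSED VERIFICATION QUERIES

The size lower bounds above concern formulas that define a relation. A verifier could instead inspect the specification and produce any sentence with the right truth value.

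This freedom helps when verification amounts to satisfiability of recursion-free CHCs. That problem is in coNEXP [18], so it reduces in polynomial time to the truth of $\Pi_2$ sentences, which is coNEXP-complete [10, 11]. One positive occurrence of a semantic relation removes this possibility. Write 2NEXP for nondeterministic time $2^{2^{n^{O(1)}}}$.

**Theorem 6.1 (One positive occurrence costs an exponential).** *There is a fixed SemGuS problem with non-recursive CHC semantics over LIA, and with specification $\forall\bar z.\,Sem(f,\bar z)$, whose set of valid solutions is co2NEXP-complete under polynomial-time many-one reductions.*

By the nondeterministic time hierarchy theorem, this problem has no polynomial-time many-one reduction to recursion-free CHC satisfiability over LIA. This is a quantitative counterpart, within the decidable fragment, of [16, Thm. 4.6].

Sentences with any fixed number of blocks are decidable in EXPSPACE [11]. A polynomial-time translation into such sentences would therefore imply EXPSPACE = 2NEXP.

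## 7 RELATED WORK

*Compact Verification Conditions.* Murphy et al. [16] prove SMT-FORMULA-OF sound and evaluate it experimentally, without bounding the size of alternative encodings. Flanagan and Saxe [7] avoid the duplication caused by branching, and DAG inlining [15] shares procedure bodies between mutually exclusive calls. Theorem 4.3 limits any such technique whose output is an existential LIA definition of the relation.

*Eliminating Definitions.* Iterative squaring is due to Savitch [19] and to Stockmeyer and Meyer [21]. Variants are used to eliminate definitions [1], compress bounded model checking [13], and reduce quantifier counts [5]. Saving a block per level for deterministic computations, as in Equation (1), is a device from time-space lower bounds [8]. To our knowledge, the same saving was not known for nondeterministic integer semantics.

*Presburger Arithmetic.* Short formulas for bounded multiplication go back to Fischer and Rabin [6], and Fürer [9] studied bounded alternation. Lemma 5.2 is a variant of the constructions that prove NEXP-hardness of the $\Sigma_2$ fragment [10, 11]. The idea of storing a computation in residues is taken from that line of work. Barros et al. [2] obtain NEXP-hardness with one block when divisibility by variables is allowed, which lies outside LIA. These works concern the truth of sentences. Our encodings must preserve a relation on unbounded arguments, which is the purpose of Lemmas 5.5 and 5.7.

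*Quantifier Elimination.* Coefficient growth under quantifier elimination was analyzed by Weispfenning [22]. Lemma 4.1 follows the proximity argument of Cook et al. [4], as used for quantifier elimination by Haase et al. [12]. Theorem 4.2 is a block-by-block accounting of that method. The decomposition in Lemma 5.5 is also of a standard kind [3]. Our main contribution is to show that this simple lower bound is attained in the worst case, and is attained within one block, up to polynomial overhead, by every Horn system.

## 8 CONCLUSION

For non-recursive Horn semantics over LIA, $a$ quantifier blocks reduce the worst-case size of an encoding to its $a$-th root and no further. Large slopes and moduli are the only obstacle to polynomial encodings with bounded alternation.

Our encodings contain Turing-machine tableaux, and we do not claim that they are easier for current solvers. The lower bounds also apply to the extension SemGuS$^\mu$ of [16], which contains SemGuS. The upper bounds do not cover its rules with negated relations or universal quantifiers.

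## A PROOFS OF THEOREMS

We use the following standard facts.

- We have $\mathrm{lcm}(1,\ldots,M)\ge2^M$ for $M\ge7$, and the number $\pi(M)$ of primes up to $M$ is $\Omega(M/\log M)$ [17].
- Satisfiability of existential LIA formulas is in NP, because integer programming is [20].
- A minimal face of a nonempty polyhedron $\{\bar y:A\bar y\le\bar b\}$ contains a *basic point* [20]. This is a point with $\bar y_J=A_{IJ}^{-1}\bar b_I$ and all other coordinates zero, where $A_{IJ}$ is a nonsingular, possibly empty, submatrix.
- If all minors of the integer matrix $(A\ \bar b)$ are at most $\Delta\ge1$ in absolute value, then $\{\bar z\ge0:A\bar z=\bar b\}$ is the sum of a polytope and a cone. The vertices of the polytope, and suitable integer generators of the cone, have entries in $[0,\Delta]$ [20].

The minors of the inequalities of a formula of size $s$ are at most $2^s$ in absolute value. Indeed, a determinant is bounded by the product of the $\ell_1$-norms of its rows, and hence by the product of $1+|c|$ over all the coefficients $c$.

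### A.1 Lower Bounds

**Proof of Lemma 4.1 (Projection).** Split $F$ according to the truth values of its inequalities and the residues of its variables. It suffices to treat one conjunction

$$A\bar y+C\bar x\le\bar b,\qquad\bar x\equiv\bar x_0,\quad\bar y\equiv\bar y_0\pmod\mu.\tag{2}$$

Up to sign, the rows of $(A\ C)$ are coefficient vectors of $F$.

Fix $\bar x$ and a solution $\bar y$. The real polyhedron $A\bar y\le\bar b-C\bar x$ has a basic point $\bar y^*$, with $\bar y^*_J=A_{IJ}^{-1}(\bar b-C\bar x)_I$. Put $D=|\det A_{IJ}|\le\Delta$.

Let $K$ be the cone of vectors $\bar g$ such that $A_i\bar g\ge0$ for the rows with $A_i(\bar y-\bar y^*)\ge0$, and $A_i\bar g\le0$ for the other rows. Only finitely many cones arise. For each of them, fix a finite set of generators $\bar g_j\in\mu\mathbb Z^q$. Write $\bar y-\bar y^*=\sum_j\alpha_j\bar g_j$ with $\alpha_j\ge0$, and put

$$\bar y'=\bar y-\sum_j\lfloor\alpha_j\rfloor\bar g_j=\bar y^*+\bar\delta,\qquad\bar\delta=\sum_j(\alpha_j-\lfloor\alpha_j\rfloor)\bar g_j.$$

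Rows of the first kind satisfy $A_i\bar y'\le A_i\bar y$, and the others satisfy $A_i\bar y'\le A_i\bar y^*$. Also $\bar y'\equiv\bar y\pmod\mu$. So $\bar y'$ solves (2).

The vector $\bar\delta$ is bounded independently of $\bar x$ and lies in $D^{-1}\mathbb Z^q$, so it ranges over a finite set. The projection of (2) is therefore a finite disjunction, over $(I,J,\bar\delta)$, of the statements "$\bar y^*+\bar\delta$ is an integer solution of (2)".

After this substitution, row $i$ has the coefficient vector $C_i-A_{iJ}A_{IJ}^{-1}C_I$. Multiply it by $D$. By the Schur complement formula, each entry becomes zero or, up to sign, a minor of $(A\ C)$ of order $|I|+1\le q+1$. The right-hand side can be rounded down.

The remaining conditions are $\bar x\equiv\bar x_0\pmod\mu$ and $D(\bar y^*+\bar\delta-\bar y_0)\equiv0\pmod{\mu D}$. Split them into congruences modulo prime powers. A prime power dividing $\mu$ is at most $\Lambda$, so one dividing $\mu D$ is at most $\Lambda\Delta$. □

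**Proof of Theorem 4.2 (Height bounds size from below).** Take an encoding with $a$ blocks and size $s$, and eliminate the blocks from the inside out. Universal blocks are handled by negation, which preserves the bounds. Coefficients in a congruence can be reduced below its modulus.

For the innermost block, Lemma 4.1 applies with $\Lambda=\Delta=2^s$ and gives the bound $2^{2s}$.

Suppose the current bound is $2^\gamma$, with $\gamma\ge s$. The next block has $q+1\le s$, so we may take

$$\Delta=(s2^\gamma)^s\le2^{2s\gamma}.\tag{3}$$

The new bound is at most $2^{3s\gamma}$. Hence $\beta(R)\le(3s)^a$. □

**Proof of Theorem 4.3 (The worst case).** Put $k=2^h$. The inlined formula has $k$ steps and $k-1$ compositions, so $N=\Theta(k)$. By Theorem 4.2, it suffices to show $\beta(R_h)\ge k$.

Take a quantifier-free encoding of $y=2^kx$, and let $\mu$ be a positive common multiple of its moduli. For large $x$, the points $(x,2^kx)$ and $(x,2^kx+\mu)$ agree on every congruence. They also agree on every inequality whose coefficient vector $(c,c')$ is zero or has $c+2^kc'\ne0$.

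Only the first point lies in $R_h$. So some inequality has $c=-2^kc'\ne0$, and thus $|c|\ge2^k$. □

### A.2 The Two Tools

**Proof of Lemma 5.1 (Multiplication).** Define a total function on $\mathbb Z^4$ by

$$f(i,p,\lambda,z)=\big(i-1,\ \lfloor p/2\rfloor,\ 2\lambda,\ z+(p\bmod2)\lambda\big)\tag{4}$$

for $i>0$, and as the identity for $i\le0$. Its graph is quantifier-free, by distinguishing $p=2p'$ from $p=2p'+1$.

Let $q=\lceil k^{1/a}\rceil$, and let $F_1$ be the existential unrolling of $q$ steps. Applying Equation (1) to 4-tuples gives a $\Sigma_a$ formula $F_a$ of size $O(q)$ for $f^{q^a}$. Since $q^a\ge k$,

$$f^{q^a}(k,p,\lambda,0)=\big(0,\ \lfloor p/2^k\rfloor,\ 2^k\lambda,\ (p\bmod2^k)\lambda\big).$$

Thus $Mul_k(p,\lambda,z)$ is $\exists y.F_a((k,p,\lambda,0),(0,0,y,z))$, and $y=2^k$ is $F_a((k,0,1,0),(0,0,y,0))$. The constant $k$ adds $O(\log k)$ symbols. □

**Proof of Lemma 5.2 (Tableaux).** Take a one-tape deterministic polynomial-time verifier for $L$. It works between two end markers, and it reads its certificate from the start of the bit string that follows $u\#$. On acceptance, it parks in its starting cell, which then holds a fixed accepting symbol.

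Let $W=\ell^{c}$ and $T=W^2$, where $c$ is a sufficiently large constant. Put $c_L=4c$.

By the usual tableau construction, $u\in L$ exactly when some function $g$ on $[0,T)$, read as $W$ rows of length $W$, meets the following conditions.

1. All values lie in a fixed finite alphabet $\Gamma$.
2. Positions $0$, $W-1$, and $W$ hold the end marker, and position 1 holds the initial head symbol.
3. We have $g(i+2)=u_i$ for $0\le i<\ell$, and $g(\ell+2)=\#$. The remaining positions of the first row hold bits.
4. We have $g(i+W)=\tau(g(i-1),g(i),g(i+1))$ for $1\le i<T-W$. Here $\tau$ is the verifier's local rule, which leaves end markers unchanged.
5. Position $T-W+1$ holds the accepting symbol.

A violation involves at most four positions. It is described by a fixed existential formula in those positions, their values, and $\ell,W,T$, in which $In$ occurs positively.

Let $\bar z=(Z,Y_1,Y_2,Y_3,m_0)$. Call $m$ a *cell* if $T\le m<T^2$ and $m\mid Z$. For a cell $m$, put

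$$pos(m)=Y_1\bmod m,\qquad val(m)=Y_2\bmod m,\qquad next(m)=Y_3\bmod m.$$

The formula $Err_L$ computes $W$, $T$, and $T^2$ from $\ell$ by a constant number of multiplications. It then asserts that one of the following holds.

- $m_0$ is not a cell with $pos(m_0)=0$.
- For some cell $m$ with $pos(m)<T-1$, the number $next(m)$ is not a cell with position $pos(m)+1$.
- The positions and values of at most four cells form a violation.

All divisors used are below $T^2<2^k$, so this is an $\exists Mul$ formula with the intended meaning.

Suppose $Err_L$ is false. Following $next$ from $m_0$ gives cells with positions $0,\ldots,T-1$. Their values define a function $g$ without violations, so $u\in L$.

Conversely, suppose $g$ exists. For large $c$ we have $\Gamma\subseteq[0,T)$, and $[T,T^2)$ contains primes $m_0>m_1>\cdots>m_{T-1}$. Let $Z$ be their product. Its other positive divisors equal 1 or exceed $T^2$, so these primes are the only cells.

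By the Chinese remainder theorem, choose $Y_1,Y_2,Y_3$ with $pos(m_i)=i$ and $val(m_i)=g(i)$ for all $i$, and with $next(m_i)=m_{i+1}$ for $i<T-1$. Each prescribed remainder is smaller than $m_i$. Then $Err_L$ is false. □

**Proof of Lemma 5.4 (Testing fingerprints).** Inside $Err_L$, compute $\ell=|w|+(2M+1)^{e+2}$ by $O(e)$ multiplications. It remains to define $In(i,b)$ by an $\exists Mul$ formula.

For $0\le i<|w|$, list the letters of $w$. For $|w|\le i<\ell$, obtain $(\bar c,r,m)$ from the $e+2$ digits of $i-|w|$ in base $2M+1$. Each $c_j$ equals $\delta_j-M$ for a digit $\delta_j$, so $c_jv_j=\delta_jv_j-Mv_j$ takes two multiplications. One further remainder and two comparisons determine the letter. All multipliers lie in $[0,2M+1]$. Now apply Lemma 5.2. □

### A.3 Upper Bounds

**Proof of Lemma 5.5 (Certified linear sets).** Push negations inward, and express congruences and their negations by inequalities in fresh existential variables. The quantifier-free part becomes a positive combination of inequalities, of size $O(N)$. A *branch* is a set of these inequalities whose truth makes the combination true propositionally.

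Write each variable as a difference of nonnegative variables, and add slack variables. A branch becomes a system $A\bar z=\bar r$ over $\bar z\in\mathbb N^\nu$, with $\nu=O(N)$. Here $\bar x=E\bar z$, where each row of $E$ takes the difference of two coordinates. The minors of $(A\ \bar r)$ are bounded by some $\Delta=2^{O(N)}$.

Let $C_\varphi$ consist of the tuples $(E\bar z_0,E\bar g_1,\ldots,E\bar g_d)$ such that, for some branch:

- $\bar z_0$ and the $\bar g_j$ have integer entries in $[0,2^B)$;
- $A\bar z_0=\bar r$ and $A\bar g_j=0$; and
- the nonzero vectors $E\bar g_j$ are linearly independent.

A certificate can be guessed and checked in time $N^{O(1)}$. Each resulting linear set lies in $R$.

For the reverse inclusion, let $\bar x=E\bar z$, where $\bar z$ solves a branch. By Carathéodory's theorem, $\bar z$ is a point with entries in $[0,\Delta]$ plus a nonnegative combination of at most $\nu$ integer cone generators $\bar g_j$, also with entries in $[0,\Delta]$. Rounding the coefficients down gives

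$$\bar z=\bar z_1+\sum_j\lambda_j\bar g_j,\qquad\lambda_j\in\mathbb N,$$

where $\bar z_1$ is a nonnegative integer solution with entries at most $(\nu+1)\Delta$.

Let $G$ have the columns $E\bar g_j$. Its minors are bounded by $\Delta'=(d\Delta)^d$. Replace $\bar\lambda$ by the lexicographically least nonnegative integer vector with the same image under $G$. This does not change $\bar x$.

The columns with $\lambda_j\ge\Delta'$ are now linearly independent. Otherwise, Cramer's rule gives a nonzero integer kernel vector supported on them, with entries bounded by $\Delta'$. Adding this vector or its negative would decrease $\bar\lambda$ lexicographically and keep it nonnegative.

Use these at most $d$ columns as periods, padded with zero vectors. Add the other terms $\lambda_j\bar g_j$ to $\bar z_1$ to obtain $\bar z_0$. Its entries are at most $(\nu+1)\Delta+\nu\Delta\Delta'$, which is below $2^B$ for a suitable $c_1$. So $\bar x$ lies in a certified linear set.

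For the last claim, note that $C_\varphi$ is finite. For each tuple, Cramer's rule expresses the coefficients of the nonzero periods as affine functions of $\bar x$. Membership means that these coefficients are nonnegative integers and reproduce $\bar x$. Clearing denominators gives congruences, and inequalities whose coefficients and constants are bounded by $2^{O(dB)}\le2^{O(N^3)}$. □

**Proof of Theorem 5.6 (BLOCKS-OF attains the optimal exponent).** First, $L_1\in\mathrm{NP}$. A machine computes $N$ and $B$ in binary from $H$, and rejects if the fingerprint has the wrong length. Otherwise the input is longer than $B$. The machine can then inline $H$, guess and certify $\bar v$, and recompute the fingerprint in polynomial time.

If $\bar x\in R(H)$, Lemma 5.5 supplies $\bar v\in C_{inl(H)}$ and $\bar\lambda$ satisfying *shape*. Lemma 5.4 supplies $\bar z$.

Conversely, suppose the returned formula holds. By Lemma 5.4, $\bar v$ has the same fingerprint as some $\bar v'\in C_{inl(H)}$. The two are congruent modulo $\mathrm{lcm}(1,\ldots,B+1)\ge2^{B+1}$, and both have entries in $(-2^B,2^B)$. Hence $\bar v=\bar v'$, and $\bar x\in R(H)$.

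The formula $Mul_B(p,\lambda,z)\vee Mul_B(-p,-\lambda,z)$ expresses $|p|<2^B\wedge z=p\lambda$. So *shape* needs $O(d^2)$ positive occurrences of $Mul_B$. By Lemma 5.1, it is $\Sigma_a$ of size $O(d^2(dN)^{1/a})$.

For *err*, we have $e=d(d+1)$ and $\log B=O(n)$, so $k=n^{O(1)}$ suffices in Lemma 5.4. With the existential encoding of $Mul_k$, the formula $\neg err$ is $\Pi_1$ of size $n^{O(1)}$. Since $a\ge2$, the whole formula is $\Sigma_a$. Each part is constructed explicitly in time polynomial in the size bound. □

**Lemma A.1 (Pumping).** *Let $Q\subseteq\mathbb R^e$ be given by inequalities whose coefficients and constants are integers of absolute value at most $\Lambda\ge1$. Let $\bar c$ be an integer vector obeying the same bound. If $\bar c\cdot\bar v>(e\Lambda)^{e+1}$ for some $\bar v\in Q$, then $Q$ has an integer recession direction $\bar g$ with $\bar c\cdot\bar g>0$.*

**Proof.** Otherwise $\bar c$ is bounded above on $Q$ and attains its maximum at a basic point. By Cramer's rule, that point has entries of absolute value at most $(e\Lambda)^e$. The maximum is then at most $(e\Lambda)^{e+1}$. □

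For an integer point $\bar x$ and a quantifier-free formula $F$, the *region* of $\bar x$ is the following polyhedron. For each inequality $\bar c\cdot\bar v\le c_0$ of $F$, keep it if $\bar x$ satisfies it, and otherwise take $\bar c\cdot\bar v\ge c_0+1$.

**Proof of Lemma 5.7 (Fingerprints determine membership).** Let $R=R(H)$. We use two quantifier-free encodings of $R$. The first, $F_0$, witnesses the height $\beta$. The second, $F_1$, comes from Lemma 5.5. Theorem 4.2 gives $\beta=O(N)$.

Let $\bar x$ and $\bar x'$ have equal fingerprints. They are congruent modulo $\mathrm{lcm}(1,\ldots,M)$, so they agree on the congruences of $F_0$. Since $M\ge4S$, comparing powers of two shows that this least common multiple is at least $4\theta_H$.

Each coefficient vector $\bar c$ of an inequality of $F_0$ lies in $[-M,M]^d$. It is therefore of one of two kinds.

- *Small:* both $\bar c\cdot\bar x$ and $\bar c\cdot\bar x'$ lie in $[-\theta_H,\theta_H]$. By congruence, they are equal.
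- *Large:* after replacing $\bar c$ by $-\bar c$ if necessary, both exceed $\theta_H$.

Let $Q\subseteq\mathbb R^{2d}$ consist of the pairs $(\bar v,\bar v')$ such that:

- $\bar v$ and $\bar v'$ lie in the $F_1$-regions of $\bar x$ and $\bar x'$, respectively;
- $\bar c\cdot\bar v=\bar c\cdot\bar v'$ for each small $\bar c$; and
- $\bar c\cdot\bar v\ge0$ and $\bar c\cdot\bar v'\ge0$ for each large $\bar c$.

Then $(\bar x,\bar x')\in Q$, and the data defining $Q$ are bounded by some $\Lambda=2^{O(N^3)}$. For a suitable $c_2$, we have $\theta_H\ge2^S\ge(2d\Lambda)^{2d+1}$.

For each large $\bar c$, Lemma A.1 gives one recession direction that increases $\bar c\cdot\bar v$ and one that increases $\bar c\cdot\bar v'$. No recession direction decreases any of these forms, because they are nonnegative on $Q$. Let $(\bar g,\bar g')$ be the sum of all these directions, multiplied by all moduli of $F_0$ and $F_1$.

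For every $j\in\mathbb N$, the point $\bar x+j\bar g$ satisfies the same atoms of $F_1$ as $\bar x$. Likewise, $\bar x'+j\bar g'$ satisfies the same atoms of $F_1$ as $\bar x'$.

For large $j$, the two shifted points also agree with each other on every atom of $F_0$. Their residues are unchanged, the small forms are equal, and the large forms exceed all additive constants of $F_0$ in absolute value. Hence

$$\bar x\in R\iff\bar x+j\bar g\in R\iff\bar x'+j\bar g'\in R\iff\bar x'\in R.\qquad\square$$

**Proof of Theorem 5.8 (Height bounds size from above).** With $S$ and $\theta_H$ as in Lemma 5.7, define

$$L_2=\{\langle H\rangle\cdot fp_{M,\theta_H}(\bar x):H\text{ a Horn system},\ M\ge S,\ \bar x\in R(H)\}.$$

This language is in NP. A machine recovers $M$ from the length of the fingerprint and checks that $M\ge S$. It can then compute $\theta_H$ and $inl(H)$ in polynomial time. Having the given fingerprint is a conjunction of polynomially many LIA literals in $\bar x$. The machine checks that this conjunction is satisfiable together with $inl(H)$.

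Put $\kappa=\beta(R)+\lceil\log S\rceil+2$, and consider

$$\exists\theta,M,\bar z.\ \ \theta=\theta_H\ \wedge\ M=2^\kappa\ \wedge\ \neg Err_{L_2,\langle H\rangle}(\bar x,M,\theta,\bar z).\tag{5}$$

By Lemma 5.4, this says that some member of $R$ has the same fingerprint as $\bar x$. By Lemma 5.7, it therefore defines $R$.

It remains to write the conjuncts compactly. Let $ND(y)$ say that some $m\in[1,S]$ does not divide $y$. Since $\log S=O(n)$, this has an existential encoding of size $O(n)$. The first conjunct is then the $\Pi_2$ formula

$$\theta>0\ \wedge\ \neg ND(\theta)\ \wedge\ \forall y.\,(0<y<\theta\Rightarrow ND(y)).$$

For the other two conjuncts, use Lemma 5.1 with $a-1$ blocks. The second conjunct is $\Sigma_{a-1}$ of size $O(\kappa^{1/(a-1)})$. The third is $\Pi_{a-1}$, and it contains $O(d)$ copies of $Mul_k$ with $k=O(d\kappa)$.

Since $a\ge3$, formula (5) is $\Sigma_a$. As $\kappa=\beta(R)+O(n)$, its size is $O(d^2\beta(R)^{1/(a-1)})+n^{O(1)}$. □

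**Proof of Corollary 5.9 (Polynomial encodings).** Theorem 4.2 shows that item 1 implies item 2. Theorem 5.8 with $a=3$ shows that item 2 implies item 3. Item 3 is a special case of item 1. □

### A.4 Limits of the Upper Bounds

**Proof of Theorem 5.10 (The extra block is necessary).** For $X\subseteq\mathbb Z$, let $\widehat X=\{(x,b):b=0\Leftrightarrow x\in X\}$. An encoding of $\widehat X$ with $a$ blocks yields a $\Sigma_a$ encoding of $X$ of linear size. In the $\Sigma_a$ case, set $b=0$. In the $\Pi_a$ case, set $b=1$ and negate. So it suffices to bound $\Sigma_a$ encodings of $X$.

*Part 1.* Let $X=\{2^k\}$ and $R'_h=\widehat X$. This relation has height 1. A Horn system of size $O(h)$ computes $2^k$ as in $G_{twice}$ and compares it with $x$.

Suppose $\exists\bar y.\neg\psi(x,\bar y)$ has size $s$ and defines $X$, where $\psi$ is existential. Take the quantifier-free encoding of $\psi$ from Lemma 5.5, and let $Q$ be the region of a witness $(2^k,\bar y)$. It has dimension $O(s)$ and data bounded by $2^{O(s^3)}$.

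If $k$ exceeded a suitable constant times $s^4$, Lemma A.1 would give a recession direction that increases $x$. Scaling it by all the moduli would produce a witness with $x>2^k$. Hence $s=\Omega(k^{1/4})$.

*Part 2.* Let $P=\mathrm{lcm}(1,\ldots,k)^k$, $X=P\mathbb Z$, and $R''_h=\widehat X$. Each prime power dividing $P$ is at most $k^k$, so $\beta(R''_h)\le k\log k$.

A Horn system can compose a relation with itself $2^j$ times using $j$ further definitions. Applying this to (4), without the counter, defines $Mul_{k^3}$ in size $O(h)$. Note that $P\le k^{k^2}<2^{k^3}$.

The step $(i,y)\mapsto(i+1,\mathrm{lcm}(y,i))$ is $\exists Mul$-definable on the range needed. Guess a positive common divisor $g$ of $y$ and $i$ of the form $uy+vi$, and return $yi/g$. Iterating this step $k$ times from $(1,1)$ gives $\mathrm{lcm}(1,\ldots,k)$. Iterating multiplication by that number $k$ times gives $P$. Finally, compute $x\bmod P$. The total size is $O(h)$.

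Now suppose $X$ has a $\Sigma_a$ encoding $\exists\bar y.\psi$ of size $s$, with $\psi\in\Pi_{a-1}$. By Theorem 4.2, $\psi$ has a quantifier-free encoding with coefficients and moduli bounded by $2^\gamma$, where $\gamma=(3s)^{a-1}$. If $\gamma>k/2$, we are done.

Otherwise apply Lemma 4.1, with $\Delta$ as in (3). Some disjunct defines an infinite set. That set is an unbounded interval intersected with a set of period $\mu D$, where $D\le2^{2s\gamma}\le2^{sk}$. It contains two points at distance $\mu D$, so $P\mid\mu D$.

For each prime $p\le k$, we thus have $p^k\mid\mu D$. The largest power of $p$ dividing $\mu$ is at most $2^\gamma\le2^{k/2}$. So the largest power of $p$ dividing $D$ is at least $2^{k/2}$. It follows that $\pi(k)k/2\le\log D\le sk$. Hence $s=\Omega(k/\log k)$, which is $\Omega(k^{1/(a-1)})$ for $a\ge3$. □

**Proof of Theorem 6.1 (One positive occurrence costs an exponential).** By padding, there is a 2NEXP-complete language $K\subseteq\{0,1\}^*$ that is accepted in nondeterministic time $O(2^{2^{|w|}})$. With a new padding letter $\diamond$, the language

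$$L=\{w\diamond^j:w\in K,\ |w|+j\ge2^{2^{|w|}}\}$$

is in NP. Take $c_L$ and $Err_L$ from Lemma 5.2, and use the grammar

$$Top::=\texttt{check}(Word,S)\qquad Word::=\texttt{nil}\mid\texttt0(Word)\mid\texttt1(Word)\qquad S::=\texttt{step}\mid\texttt{twice}(S).$$

The relation $Sem(w,i,b)$ says that $b$ is letter $i$ of $w\diamond\diamond\cdots$. Its rules, for $e\in\{0,1\}$, are

$$Sem(\texttt{nil},i,\diamond)\leftarrow i\ge0,\qquad Sem(e(w),0,e),\qquad Sem(e(w),i+1,b)\leftarrow Sem(w,i,b).$$

The program $\texttt{step}$ performs (4) without the counter, and $\texttt{twice}$ composes as in §2.1. For $s=\texttt{twice}^h(\texttt{step})$, one call of $s$ on $(0,1,0)$ computes $\ell=2^{2^h}$. A chain of $c_L+1$ calls defines $Mul_k$ with $2^k=\ell^{c_L+1}$.

The rule for $Sem(\texttt{check}(w,s),\bar z)$ computes $\ell$ and asserts $Err_L(\ell,\bar z)$. It uses this definition of $Mul$, and it takes $In(i,b)$ to be $Sem(w,i,b)\wedge i<\ell$. Its body is a fixed existential formula with positive calls, so it amounts to finitely many CHCs. All calls are on proper subterms, so the semantics is non-recursive.

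By Lemma 5.2, the program $\texttt{check}(w,\texttt{twice}^{|w|}(\texttt{step}))$ satisfies $\forall\bar z.\,Sem(f,\bar z)$ exactly when $w\notin K$. This proves hardness.

For membership, inlining turns any candidate into a $\Pi_2$ sentence of exponential size. The truth of $\Pi_2$ sentences is in coNEXP [11], so verification is in co2NEXP. □
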